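# EXPONENTIAL BOUNDS FOR THE CONVERGENCE RADIUS OF THE SQP METHOD FOR MIXED-CONSTRAINED ELLIPTIC BOUNDARY CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP method is known to converge locally quadratically for semilinear elliptic boundary control problems with mixed constraints $g_i(\xi,y,u)\le0$. We estimate the constants in this result. Let $\kappa$ be the supremum of the positive part of $-g_{i,y}/g_{i,u}$ over the almost active sets. Suppose that a strong second-order condition holds, and that these sets are disjoint and miss a fixed open part of the boundary. Then the convergence constant and the inverse convergence radius are at most $\exp(C\kappa)$ times a polynomial in the bounds on the data. Here $C$ depends on the open part and on the linearized state equation. Examples in two and three dimensions, with $g_u=m$ and $\kappa\asymp1/m$ along a sequence $m\to0$, show that the exponential factor is necessary. In a convex example with all other bounds fixed, the convergence constant exceeds $\exp(c/m)$. In a nonconvex example with control cost $m^{15}$, a second local minimizer lies within $\exp(-c/m)$ of the solution.

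## 1. INTRODUCTION

This paper is concerned with the boundary control problem

$$\text{Minimize } J(y,u)=\int_\Omega\phi(\xi,y)\,d\xi+\int_\Gamma\psi(\xi,y,u)\,ds \tag{P}$$

over $u\in L^\infty(\Gamma)$, where

$$Ay+d(\xi,y)=f\ \text{ in }\Omega,\qquad \partial_ny+b(\xi,y)=u\ \text{ on }\Gamma, \tag{1.1}$$

$$g_i(\xi,y,u)\le0\ \text{ a.e. on }\Gamma,\quad i=1,\dots,s. \tag{1.2}$$

Griesse, Metla and Rösch [9] proved that the optimality system of (P) is strongly regular with some Lipschitz constant $C_L$. They deduced that the SQP iterates satisfy

$$\|w^{k+1}-w^*\|_W\le C_{SQP}\|w^k-w^*\|_W^2 \tag{1.3}$$

in a ball of some radius $r$. Their hypotheses include $g_{i,u}\ge m>0$ and put no sign condition on $g_{i,y}$. In one of their motivating applications, the Lavrentiev regularization of state constraints [13], $m$ is the regularization parameter and is meant to be small.

We ask how good $C_L$, $C_{SQP}$ and $r$ can be in this regime. Section 2 fixes the setting. Section 3 quantifies the surjectivity of the linearized constraints, and Section 4 turns this into bounds for the three constants. Section 5 contains the examples which match these bounds.

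The answer depends on

$$\kappa=\max_i\ \operatorname*{ess\,sup}_{S_i}\ \bigl(-g_{i,y}/g_{i,u}\bigr)_+,$$

where $S_i$ is the set on which the $i$-th constraint is almost active.

- Assume the second-order condition of [9], and let the $S_i$ be disjoint and miss an open set $\omega\subset\Gamma$. Then $C_L$, $C_{SQP}$ and $1/r$ can be taken below $K^C\exp(C\kappa)$, where $K$ bounds the data, the dual variables, $1/m$ and the inverse margins in the assumptions (Corollary 4.5). The constant $C$ depends on $\omega$ and on the linearized state equation. The bound is polynomial if $g_{i,y}\ge0$.
- For $N=2,3$ and $m=1/(\ell+1)$ with large integers $\ell$, there are convex problems which satisfy these hypotheses and all those of [9], and for which $C_L,C_{SQP}\ge\exp(c/m)$ (Theorem 5.3). Their data bounds, Slater margins and second-order constants do not depend on $m$. For $N=3$ the constraint is just $mu-y+y^2\le y_c$.
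- For the same $m$, there are nonconvex problems satisfying these hypotheses, with bounded data and control cost $m^{15}$, which have a second local minimizer within $\exp(-c/m)$ of the global one (Theorem 5.4). Their convergence radius is therefore exponentially small.

In both examples $\kappa\asymp1/m$ and $K$ is polynomial in $1/m$. So for none of the three constants can $\exp(C\kappa)$ be replaced by $\exp(o(\kappa))$. We do not determine the best constant in the exponent.

We now relate these results to earlier work. The convergence theory of SQP in function spaces goes back to Alt [2] and rests on Robinson's strong regularity [14]. For elliptic problems with mixed constraints, Lipschitz stability and quadratic convergence were obtained in [3, 9, 10], and Hölder stability in [15]. Casas and Mateos [5] give explicit convergence constants under no-gap second-order conditions and strict complementarity. They treat pure control bounds, for which surjectivity of the constraints is automatic. In finite dimensions, quadratic growth and the Mangasarian–Fromovitz condition make a minimizer an isolated stationary point [4]. We know of no earlier estimate of the convergence radius or the isolation radius of (P) in terms of the data alone, nor of an exponential lower bound for $C_L$ or $C_{SQP}$.

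Several of our tools are borrowed. Section 4 follows the scheme of [9], including the auxiliary problem of Malanowski [11], and tracks the constants. Lemma 3.2 uses the frequency function of Almgren and Garofalo–Lin [8] on parallel surfaces. Closely related estimates for Steklov eigenfunctions and harmonic extensions are in [6, 7, 16]. The concentration of sectoral spherical harmonics at the equator is classical.

The main contribution is to show that localized Steklov eigenfunctions govern the conditioning of (P). An eigenfunction which is exponentially small off the active set makes the active constraints almost linearly dependent, and we use this to produce the second minimizer. Unique continuation shows that the dependence cannot be worse than exponential.

## 2. PROBLEM SETTING

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded domain with $C^{1,1}$ boundary $\Gamma$. Norms and scalar products without subscript are those of $L^2(\Gamma)$, and product spaces carry the sum norm. Assumptions (A1)–(A7) are those of [9].

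**Assumption.**

(A1) $A$ is given by the form $a[y,v]=(A_0\nabla y,\nabla v)_\Omega+(c_0y,v)_\Omega$, which is coercive on $H^1(\Omega)$. The matrix $A_0$ is symmetric, Lipschitz and uniformly positive definite, $c_0\in L^\infty(\Omega)$, and $f\in L^N(\Omega)$. The conormal derivative is $\partial_n$.

(A2) The functions $d,b$ are measurable in $\xi$, and nondecreasing and $C^2$ in $y$. Together with their derivatives up to order two, they are bounded and Lipschitz in $y$ on bounded sets, uniformly in $\xi$.

(A3) The functions $\phi,\psi,g_i$ have the same regularity in $y$ or $(y,u)$.

(A4) $\psi_{uu}\ge m'>0$ and $g_{i,u}\ge m>0$.

In [9] one letter is used for both $m$ and $m'$. Fix $\bar p\in(N,\infty)$ and put

$$X=W^{1,\bar p}(\Omega)\times L^\infty(\Gamma),\qquad W=X\times W^{1,\bar p}(\Omega)\times L^\infty(\Gamma)^s,$$

$$Z=W^{1,\bar p'}(\Omega)^*\times L^\infty(\Gamma)\times W^{1,\bar p'}(\Omega)^*\times L^\infty(\Gamma)^s.$$

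For $x=(y,u)$ and $w=(x,p,\mu)\in W$, the Lagrangian is

$$\mathcal L(w)=J(x)+a[y,p]+(d(y)-f,p)_\Omega+(b(y)-u,p)+\sum_i(g_i(x),\mu_i).$$

The optimality system consists of $\mathcal L_y=\mathcal L_u=\mathcal L_p=0$ and $0\le\mu_i\perp g_i(x)\le0$. We write it as

$$0\in F(w)+\mathcal N(w),\qquad F=(\mathcal L_y,\mathcal L_u,\mathcal L_p,-g_1,\dots,-g_s):W\to Z. \tag{2.1}$$

If $\mu\ge0$, then $\mathcal N(w)$ consists of all $(0,0,0,z_1,\dots,z_s)\in Z$ with $z_i\le0$ and $z_i\mu_i=0$. Otherwise it is empty. The SQP method obtains $w^{k+1}$ as a solution of

$$0\in F(w^k)+F'(w^k)(w-w^k)+\mathcal N(w) \tag{2.2}$$

and stops when an iterate solves (2.1). Inclusion (2.2) is the optimality system of the usual quadratic subproblem with Hessian $\mathcal L_{xx}(w^k)$.

Fix a solution $w^*\in W$ of (2.1) and levels $\sigma_i>0$. Define

$$a_*[y,v]=a[y,v]+(d_y(y^*)y,v)_\Omega+(b_y(y^*)y,v),$$

$$S_i=\{\xi\in\Gamma: g_i(x^*)\ge-\sigma_i\},\qquad S=\bigcup_iS_i.$$

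We write $Gu$ for the solution of $a_*[y,\cdot]=(u,\cdot)$, and also for its trace. On $L^2(\Gamma)$ the operator $G$ is compact and self-adjoint.

**Assumption.**

(A5) There are $\tau>0$ and $\hat u\in L^\infty(\Gamma)$ with $g_i(x^*)+g_{i,y}(x^*)G\hat u+g_{i,u}(x^*)\hat u\le-\tau$ for all $i$.

(A6a) The sets $S_i$ are pairwise disjoint. We then put $V=-g_{i,y}(x^*)/g_{i,u}(x^*)$ on $S_i$ and $V=0$ off $S$, so that $\kappa=\|V_+\|_{L^\infty(\Gamma)}$.

(A6b) The equation $a_*[p,\cdot]-(Vp,\cdot)=(f_1,\cdot)_\Omega+(f_2,\cdot)$ is uniquely solvable in $H^1(\Omega)$ for all $f_1\in L^2(\Omega)$ and $f_2\in L^2(\Gamma)$.

(A7) There is $\alpha>0$ with $\mathcal L_{xx}(w^*)(x,x)\ge\alpha\|x\|^2_{L^2(\Omega)\times L^2(\Gamma)}$ for all $x=(Gu,u)\in X$.

(A8) There is a nonempty, relatively open set $\omega\subset\Gamma$ with $|\omega\cap S|=0$.

Our upper bounds use (A8) in place of (A5) and (A6b). The examples in Theorems 5.3 and 5.4 satisfy all of the assumptions.

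**Constants.** The letters $c,C$ denote positive constants which depend only on $\Omega$, $a$, $\bar p$, $s$, $\omega$ and an upper bound for $d_y(y^*)$ and $b_y(y^*)$. The number $K\ge2$ is a common upper bound for

- $1/m$, $1/\alpha$, $1/\sigma_i$, $\|p^*\|_{L^\infty}$ and $\|\mu_i^*\|_{L^\infty}$;
- the moduli of the first and second derivatives of $d,b,\phi,\psi,g_i$, and the Lipschitz constants of the second derivatives, at arguments within distance one of $x^*(\xi)$.

In particular $|V|\le K^2$.

**Definition 2.1** (see [14]). Inclusion (2.1) is *strongly regular* at $w^*$ with constant $C_L$ if there are $r_1,r_2>0$ with the following property. For $\|\delta\|_Z<r_1$, the inclusion

$$\delta\in F(w^*)+F'(w^*)(w-w^*)+\mathcal N(w) \tag{2.3}$$

has exactly one solution with $\|w-w^*\|_W<r_2$, and this solution is a $C_L$-Lipschitz function of $\delta$.

We need the following known regularity results.

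**Lemma 2.2.** *Let (A1)–(A2) hold.*

(i) *For $2\le q<\infty$, the solution of $a_*[y,\cdot]=h$ satisfies $\|y\|_{W^{1,q}(\Omega)}\le C_q\|h\|_{W^{1,q'}(\Omega)^*}$.*

(ii) *For $4/3\le\rho<\infty$, we have $\|Gu\|_{W^{1,3\rho/2}(\Omega)}\le C_\rho\|u\|_{L^\rho(\Gamma)}$.*

(iii) $\|Gu\|_{H^1(\Gamma)}\le C\|u\|$.

*Proof.* Part (i) is [9, Lemma 2.4], extended by density. Part (ii) follows because traces of $W^{1,(3\rho/2)'}(\Omega)$ lie in $L^{\rho'}(\Gamma)$ for $N\le3$. Part (iii) follows from Nečas' estimate
$$\|y\|_{H^1(\Gamma)}\le C\bigl(\|\partial_ny\|+\|y\|_{H^1(\Omega)}+\|Ay\|_{L^2(\Omega)}\bigr),$$
see [12, Theorem 4.24]. In these estimates the terms with $d_y(y^*)$ and $b_y(y^*)$ are moved to the right-hand side, so only their bounds enter. $\square$

## 3. SURJECTIVITY OF THE LINEARIZED CONSTRAINTS

After division by $g_{i,u}(x^*)$, the linearized constraints on $S$ are described by

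$$B:L^2(\Gamma)\to L^2(S),\qquad Bu=(u-VGu)|_S,\qquad B^*\nu=\nu-G(V\nu).$$

Functions on $S$ are extended by zero. Let $\Theta\in[1,\infty]$ be the smallest number such that

$$\|\nu\|\le\Theta\,\|B^*\nu\|\quad\text{for all }\nu\in L^2(S). \tag{3.1}$$

If $\Theta$ is finite, then $B$ is surjective.

**Theorem 3.1.** *Under (A1)–(A4), (A6a) and (A8), we have $\Theta\le K^2\exp(C(1+\kappa))$.*

The proof combines two estimates for solutions of

$$Ap+d_y(y^*)p=0\quad\text{in }\Omega. \tag{3.2}$$

The first limits their decay away from the boundary. It is proved in the appendix.

**Lemma 3.2.** *There is an open set $\Omega'\Subset\Omega$, depending only on $\Omega$, such that every solution $p\in H^1(\Omega)$ of (3.2) with nonzero trace satisfies*

$$\|p\|_{L^2(\Omega')}\ge\|p\|\exp\Bigl(-C-C\,\frac{\|p\|^2_{H^1(\Omega)}}{\|p\|^2}\Bigr).$$

The second is the interior stability of the Cauchy problem.

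**Lemma 3.3** ([1, Theorem 1.7]). *Let $\Sigma\subset\Gamma$ be an open coordinate patch and $\Omega'\Subset\Omega$. There are $C$ and $\theta\in(0,1)$, depending also on $\Sigma$ and $\Omega'$, such that every solution $p\in H^1(\Omega)$ of (3.2) with $\|p\|_{H^{1/2}(\Sigma)}+\|\partial_np\|_{H^{-1/2}(\Sigma)}\le\eta$ satisfies*

$$\|p\|_{L^2(\Omega')}\le C\eta^\theta\bigl(\|p\|_{L^2(\Omega)}+\eta\bigr)^{1-\theta}.$$

*Proof of Theorem 3.1.* Let $\nu\in L^2(S)$ with $\|\nu\|=1$. Put $p=G(V\nu)$, $z=\nu-p|_\Gamma=B^*\nu$ and $\varepsilon=K^2\|z\|$. We have to show that $\varepsilon\ge\exp(-C(1+\kappa))$, so we may assume $\varepsilon\le1/2$. Then $1/2\le\|p\|\le3/2$, and

$$c\|p\|^2_{H^1(\Omega)}\le a_*[p,p]=(Vp,p)+(Vz,p)\le\kappa\|p\|^2+\varepsilon\|p\|\le(1+\kappa)\|p\|^2.$$

Lemma 3.2 gives $\|p\|_{L^2(\Omega')}\ge\exp(-C(1+\kappa))$.

On $\omega$ we have $\nu=0$, hence $p=-z$ and $\partial_np=b_y(y^*)z$. Choose a patch $\Sigma\Subset\omega$ and a Lipschitz cutoff $\chi$ which is supported in $\omega$ and equals one on $\Sigma$. Lemma 2.2(iii) gives $\|p\|_{H^1(\Gamma)}\le CK^2$. By interpolation,

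$$\|\chi p\|_{H^{1/2}(\Gamma)}\le C\|\chi p\|^{1/2}\|\chi p\|_{H^1(\Gamma)}^{1/2}\le C\varepsilon^{1/2}.$$

Lemma 3.3 therefore applies with $\eta=C\varepsilon^{1/2}$, and

$$\exp(-C(1+\kappa))\le\|p\|_{L^2(\Omega')}\le C\varepsilon^{\theta/2}(1+\kappa)^{1/2}.$$

This gives the required lower bound for $\varepsilon$. $\square$

## 4. CONVERGENCE ANALYSIS

In this section we show that the constants of the SQP method are polynomial in $K$ and $\Theta$. Throughout, we assume (A1)–(A4), (A6a), (A7) and $\Theta<\infty$. We write $P\lesssim Q$ for $P\le(K\Theta)^CQ$.

**Proposition 4.1.** *Inclusion (2.1) is strongly regular at $w^*$ with $C_L\lesssim1$.*

As in [9], the proof has three parts.

- We impose the $i$-th constraint only on $S_i$ and solve the resulting auxiliary problem.
- We estimate its solutions, first in $L^2$ and then in $W$.
- We check that the omitted constraints are inactive for small perturbations.

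In the auxiliary problem, $\mu_i=0$ off $S_i$. The multipliers are then determined by the single function $\nu=\sum_ig_{i,u}(x^*)\mu_i$, which vanishes off $S$. Let a hat denote the difference from the value at $w^*$. Put $z_\delta=(g_i(x^*)+\delta_{i+3})/g_{i,u}(x^*)$ on $S_i$ and $z_\delta=0$ off $S$. The auxiliary version of (2.3) is

$$a_*[v,\hat p]+\mathcal L_{xx}(w^*)(\hat x,(v,0))-(V\hat\nu,v)=\langle\delta_1,v\rangle\quad\forall v\in H^1(\Omega), \tag{4.1a}$$

$$\mathcal L_{uu}\hat u+\mathcal L_{uy}\hat y-\hat p+\hat\nu=\delta_2\quad\text{on }\Gamma, \tag{4.1b}$$

$$a_*[\hat y,v]-(\hat u,v)=\langle\delta_3,v\rangle\quad\forall v\in H^1(\Omega), \tag{4.1c}$$

$$0\le\nu\ \perp\ \hat u-V\hat y+z_\delta\le0\quad\text{on }S. \tag{4.1d}$$

Here $\mathcal L_{uu}$ and $\mathcal L_{uy}$ are evaluated at $w^*$. They are functions on $\Gamma$ bounded by $CK^2$. Condition (A7) extends to $u\in L^2(\Gamma)$ by density. Testing it with normalized indicator functions of shrinking sets gives $\mathcal L_{uu}\ge\alpha$, see [9, Lemma 3.10].

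**Lemma 4.2.** *For every $\delta\in Z$, system (4.1) has a solution with $y,p\in H^1(\Omega)$, $u\in L^2(\Gamma)$ and $\nu\in L^2(S)$.*

*Proof.* Equation (4.1c) gives $\hat y=G\hat u+y_\delta$, with $y_\delta$ independent of $\hat u$. We minimize

$$\tfrac12\mathcal L_{xx}(w^*)(\hat x,\hat x)-(\nu^*,\hat u-V\hat y)-\langle\delta_1,\hat y\rangle-(\delta_2,\hat u)$$

over all $\hat u\in L^2(\Gamma)$ with $B\hat u\le Vy_\delta-z_\delta$ on $S$. The objective is continuous and, by (A7), strongly convex. Since $B$ is surjective, the feasible set is nonempty and the minimizer has a multiplier $\nu\in L^2(S)$ satisfying (4.1d). If $\hat p$ is defined by (4.1a), the stationarity condition is (4.1b). $\square$

**Lemma 4.3.** *The solution $w_\delta$ of Lemma 4.2 is unique and belongs to $W$. Moreover, $\|w_\delta-w_{\delta'}\|_W\le L\|\delta-\delta'\|_Z$ for all $\delta,\delta'\in Z$, with $1\le L\lesssim1$.*

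*Proof.* Take any two solutions belonging to $\delta$ and $\delta'$. Denote differences by $\Delta$ and put $D=\|\Delta\delta\|_Z$. Condition (4.1d) gives

$$\Delta\nu\,(\Delta u-V\Delta y+\Delta z)\ge0\quad\text{a.e. on }\Gamma,\qquad|\Delta z|\le KD. \tag{4.2}$$

By (4.1c), $\|\Delta y\|_{H^1(\Omega)}\lesssim\|\Delta u\|+D$. By (4.1a), $\Delta p=G(V\Delta\nu)+p_0$ with $\|p_0\|_{H^1(\Omega)}\lesssim\|\Delta u\|+D$. Equation (4.1b) now reads

$$B^*\Delta\nu=\Delta\delta_2+p_0-\mathcal L_{uu}\Delta u-\mathcal L_{uy}\Delta y.$$

Hence (3.1) yields

$$\|\Delta y\|_{H^1(\Omega)}+\|\Delta p\|_{H^1(\Omega)}+\|\Delta\nu\|\lesssim\|\Delta u\|+D. \tag{4.3}$$

Test the differences of (4.1a)–(4.1c) with $\Delta y$, $\Delta u$ and $-\Delta p$, and add. With (4.2) and (4.3) we obtain

$$\begin{aligned}\mathcal L_{xx}(w^*)(\Delta x,\Delta x)&\le\langle\Delta\delta_1,\Delta y\rangle+(\Delta\delta_2,\Delta u)-\langle\Delta\delta_3,\Delta p\rangle+(\Delta\nu,\Delta z)\\&\lesssim D(\|\Delta u\|+D).\end{aligned}$$

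Since $\|\Delta y-G\Delta u\|_{H^1(\Omega)}\le CD$, condition (A7) gives $\|\Delta u\|^2\lesssim D(\|\Delta u\|+D)$. Thus $\|\Delta u\|\lesssim D$, and the left side of (4.3) is $\lesssim D$ as well.

For the pointwise estimate, write the difference of (4.1b) as

$$\mathcal L_{uu}(\Delta u-V\Delta y+\Delta z)+\Delta\nu=\Delta\delta_2+\Delta p-\mathcal L_{uy}\Delta y-\mathcal L_{uu}(V\Delta y-\Delta z).$$

By (4.2), the two terms on the left have a nonnegative product. Each is therefore bounded in modulus by the right side, and

$$|\Delta u|+|\Delta\nu|\lesssim|\Delta y|+|\Delta p|+D\quad\text{a.e. on }\Gamma. \tag{4.4}$$

Traces of $H^1(\Omega)$ lie in $L^4(\Gamma)$, so (4.4) bounds $\Delta u$ and $\Delta\nu$ in $L^4(\Gamma)$. Lemma 2.2 then bounds first $\Delta y$ and next $\Delta p$ in $W^{1,\min\{\bar p,6\}}(\Omega)\subset C(\overline\Omega)$. Now (4.4) gives bounds in $L^\infty(\Gamma)$, and Lemma 2.2 gives bounds in $W^{1,\bar p}(\Omega)$. All these bounds are $\lesssim D$.

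The choice $\delta'=\delta$ proves uniqueness. Comparison with $w^*$, which solves (4.1) for $\delta'=0$, proves $w_\delta\in W$. $\square$

*Proof of Proposition 4.1.* Off $S_i$ we have $g_i(x^*)<-1/K$. Hence there is $r_2\gtrsim1$ such that the $i$-th inequality in (2.3) is strict off $S_i$ whenever $\|w-w^*\|_W<r_2$ and $\|\delta\|_Z<r_2$. For such $w$ and $\delta$, problem (2.3) is equivalent to its auxiliary version. Take $r_1=r_2/L$ and $C_L=L$. $\square$

**Theorem 4.4.** *Assume (A1)–(A4), (A6a), (A7) and $\Theta<\infty$. There are $r\gtrsim1$ and $C_{SQP}\lesssim1$ with the following properties.*

(i) *If $\|w^0-w^*\|_W<r$, then every step (2.2) has exactly one solution in $W$. The iterates satisfy (1.3) and converge to $w^*$.*

(ii) *The only solution $\bar w\in W$ of (2.1) with $\|\bar x-x^*\|_X<r$ is $w^*$.*

*Proof.* On a ball of radius $c$ around $w^*$, the derivative $F'$ has a Lipschitz constant $\Lambda\le CK^2$. Let $e=\|w^k-w^*\|_W<r$, where $r\le c$ and $L\Lambda r\le1/2$. Step (2.2) is (2.3) with the perturbation

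$$\delta(w)=F(w^*)+F'(w^*)(w-w^*)-F(w^k)-F'(w^k)(w-w^k).$$

This affine map has Lipschitz constant $\Lambda e$, and $\|\delta(w^*)\|_Z\le\Lambda e^2/2$. Hence $w\mapsto w_{\delta(w)}$ is a contraction of $W$. Its fixed point $w^{k+1}$ satisfies

$$\|w^{k+1}-w^*\|_W\le L\Lambda e^2\le e/2.$$

For a suitable $r\gtrsim1$, the $i$-th linearized constraint at $w^{k+1}$ is strictly negative off $S_i$. So $w^{k+1}$ solves (2.2).

Let $G_k$ be the analogue of $G$ at $y^k$. Then $\|(G_k-G)u\|_{H^1(\Omega)}\lesssim e\|u\|$, and the coefficients of $\mathcal L_{xx}(w^k)-\mathcal L_{xx}(w^*)$ are $\lesssim e$. By (A7), the quadratic subproblem is strictly convex in $u$ for a suitable $r\gtrsim1$. Every solution of (2.2) thus has primal part $x^{k+1}$, and its multipliers $\mu_i$ vanish off $S_i$. It is therefore the fixed point found above. This proves (i).

For (ii), start at $w^0=(\bar x,p^*,\mu^*)$. Since $F$ is affine in $(p,\mu)$,

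$$F(w^0)+F'(w^0)(w-w^0)=F(w)\quad\text{whenever }w\text{ and }w^0\text{ have the same primal part}. \tag{4.5}$$

Hence $w^1=\bar w$, and the iteration stays there. By (i), $\bar w=w^*$. $\square$

Together with Theorem 3.1 this gives the upper bound.

**Corollary 4.5.** *Under (A1)–(A4), (A6a), (A7) and (A8), Proposition 4.1 and Theorem 4.4 hold with*

$$C_L,\ C_{SQP},\ 1/r\ \le\ K^C\exp(C\kappa).$$

*If $g_{i,y}(x^*)\ge0$ on $S_i$ for all $i$, the bound is $K^C$.*

**Remark 4.6.** The sign of $g_{i,u}$ has only fixed the direction of the inequalities in (4.1d) and in the proof of Lemma 4.2. If $g_{i,u}\le-m$ for some $i$, they are reversed on $S_i$, and (4.2) still holds. So the corollary remains true. The regularization $y_a\le y+mu\le y_b$ of a two-sided state bound has $\kappa=0$. The regularization which conforms to (A4) is $y+mu\le y_b$, $y_a\le y-mu$. It has $\kappa=1/m$ as soon as the lower bound is almost active on a set of positive measure.

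## 5. EXAMPLES

In this section $\Omega$ is the unit ball of $\mathbb R^N$, $s=1$, and $d,b,f,\phi$ vanish. We take

$$A_0=\beta^2I,\qquad c_0=N\beta,\qquad\beta(\xi)=(3-|\xi|^2)/2.$$

Then $A(h/\beta)=-\beta\Delta h$ in $\Omega$ and $\partial_n(h/\beta)=\partial_\varrho h+h$ on $\Gamma$, where $\Delta$ is the Laplacian and $\varrho=|\xi|$. So $G$ multiplies spherical harmonics of degree $j$ by $1/(j+1)$. Equivalently,

$$(Gu)(\xi)=\int_0^1h_u(\varrho\xi)\,d\varrho\quad\text{on }\Gamma,$$

where $h_u$ is the Poisson integral of $u$. In particular $G$ preserves positivity, $G1=1$ on $\Gamma$, and the kernel of $G$ is smooth off the diagonal.

Let $\ell\ge5$ be an integer and put

$$m=\frac1{\ell+1},\qquad\eta=\Bigl(\frac78\Bigr)^\ell,\qquad\Gamma_0=\{\xi\in\Gamma:\xi_N>1/2\},\qquad\Gamma_1=\Gamma\setminus\Gamma_0.$$

The constants $c,C$ do not depend on $\ell$. We first construct a localized Steklov eigenfunction.

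**Lemma 5.1.** *There are smooth functions $\zeta,\gamma$ on $\Gamma$ and a point $\xi^0\in\Gamma$ with $\xi^0_N\le0$ such that*

$$m\zeta=G(\gamma\zeta),\qquad\tfrac1{10}\le\gamma\le3,\qquad|\nabla_\Gamma\zeta|+|\nabla_\Gamma\gamma|\le C/m,$$

$$\zeta(\xi^0)=1,\qquad|\zeta|\le2\ \text{ on }\Gamma,\qquad|\zeta|\le\eta\ \text{ on }\Gamma_0.$$

*For $N=3$ one can take $\gamma\equiv1$.*

*Proof.* For $N=3$ take $\zeta=\operatorname{Re}(\xi_1+i\xi_2)^\ell$ and $\xi^0=(1,0,0)$. On $\Gamma_0$ we have $|\zeta|\le(3/4)^{\ell/2}\le\eta$.

For $N=2$ write $\xi=(\sin\theta,-\cos\theta)$, let $\xi^0$ correspond to $\theta=0$, and put $P(\theta)=((5+\cos\theta)/6)^\ell$. Since $P'/P=-\ell\sin\theta/(5+\cos\theta)$, we have

$$\frac{|P'|}{\ell P}\le\frac1{\sqrt{24}}\le\frac14,\qquad\frac{|P''|}{\ell^2P}\le\frac1{24}+\frac3{8\ell}\le\frac18. \tag{5.1}$$

The trigonometric polynomial

$$\Phi=e^{i\ell\theta}P-\frac i{2\ell}\bigl(e^{i\ell\theta}+e^{3i\ell\theta}\bigr)P'$$

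has frequencies in $[0,4\ell]$, so it extends holomorphically to the disc. Its real and imaginary parts are

$$\zeta:=\operatorname{Re}\Phi=\cos\ell\theta\,\Bigl(P+\frac{P'}\ell\sin2\ell\theta\Bigr),\qquad\operatorname{Im}\Phi=P\sin\ell\theta-\frac{P'}\ell\cos\ell\theta\cos2\ell\theta.$$

By the Cauchy–Riemann equations,

$$\partial_\varrho h_\zeta=(\operatorname{Im}\Phi)'=\cos\ell\theta\,\Bigl(\ell P+3P'\sin2\ell\theta-\frac{P''}\ell\cos2\ell\theta\Bigr)\quad\text{on }\Gamma.$$

Thus $\partial_\varrho h_\zeta=Q\zeta$, where

$$Q=\frac{\ell P+3P'\sin2\ell\theta-\ell^{-1}P''\cos2\ell\theta}{P+\ell^{-1}P'\sin2\ell\theta}\in\Bigl[\frac\ell{10},\frac{5\ell}2\Bigr]$$

by (5.1). Put $\gamma=m(1+Q)$. Then $m\zeta=G(\gamma\zeta)$, and the derivative bounds follow from the explicit formulas. Finally $|\zeta|\le\frac54P$, and on $\Gamma_0$ this is at most $\frac54(3/4)^\ell\le\eta$. $\square$

We extend $\zeta$ to $\Omega$ as $G(\gamma\zeta)/m$, so that $\|\zeta\|_{W^{1,\bar p}(\Omega)}\le C/m$. Since $G$ is self-adjoint, $(\zeta,mu-\gamma Gu)=0$ for all $u\in L^2(\Gamma)$. Consequently

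$$\Bigl|\int_{\Gamma_1}\zeta\,(mu-\gamma Gu)\,ds\Bigr|\le C\eta\|u\|. \tag{5.2}$$

This is the near dependence of the active constraints on which both examples rest.

Fix two smooth functions $\mu^*$ and $y_c$ of $\xi_N$, independent of $\ell$, as follows.

- $0\le\mu^*\le1$, with $\mu^*=1$ for $\xi_N\le1/2$ and $\mu^*=0$ for $\xi_N\ge2/3$.
- $y_c=0$ for $\xi_N\le2/3$, and $y_c$ is strictly increasing for $\xi_N\ge2/3$.

The first example is convex:

$$g=mu-\gamma y+y^2-y_c,\qquad\psi=\tfrac12u^2-\mu^*(mu-\gamma y). \tag{P1}$$

For the second, let $E\subset\Gamma_1$ be the cap of geodesic radius $m^6$ around $\xi^0$. Let $\chi$ be smooth and supported in $E$, with $0\le\chi\le1$, $|\nabla_\Gamma\chi|\le Cm^{-6}$, and $\chi=1$ on the concentric cap of half the radius. With $t=\eta^{1/2}$ and $\lambda=m^{15}$, put

$$g=mu-\gamma y+\chi\,y\,(y-t\zeta)-y_c,\qquad\psi=\tfrac\lambda2u^2-\mu^*g. \tag{P2}$$

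**Lemma 5.2.** *For large $\ell$, both examples satisfy (A1)–(A8) at $w^*=(0,0,0,\mu^*)$ with $\omega=\{\xi_N>4/5\}$, and $x^*=0$ is the unique global minimizer. The bounds in (A2)–(A3), and positive lower bounds for $\tau$ and $\sigma_1$, are independent of $\ell$. Moreover, $c/m\le\kappa\le C/m$. One can take $\alpha=c$ in (P1) and $\alpha=cm^{15}$ in (P2).*

*Proof.* Assumptions (A1)–(A4) are clear. Since $\mu^*y_c=0$, the function $\psi+\mu^*g$ equals $\frac12u^2+\mu^*y^2$ in (P1) and $\frac\lambda2u^2$ in (P2). This gives (2.1), (A7) and strict global optimality.

The function $\tilde V=-g_y(x^*)/m$ equals $\gamma/m$ or $(\gamma+t\chi\zeta)/m$, respectively. For large $\ell$ we have $\zeta>0$ on $E$, so $\frac1{10}\le m\tilde V\le4$. This gives the bounds for $\kappa$. It also gives (A5) with $\hat u=1$ and $\tau=1/20$.

Take $\sigma_1=y_c(h)$ with $h\in[3/4,4/5]$. Then $S=S^h:=\{\xi_N\le h\}$, and (A8) holds. It remains to choose $h$ so that (A6b) holds. The form

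$$q_h(p)=a[p,p]-\int_{S^h}\tilde Vp^2\,ds$$

is a compact perturbation of a coercive form. Let $p$ lie in its nonpositive spectral subspace, and let $h'>h$. Then $q_{h'}(p)\le q_h(p)\le0$. If $q_{h'}(p)=0$, then $p$ lies in the kernel of $q_h$, and $p=\partial_np=0$ on $S^{h'}\setminus S^h$. Lemma 3.3 then gives $p=0$.

Hence the negative index of $q_{h'}$ is at least the negative index plus the nullity of $q_h$. All these indices are bounded by that of $q_1$, so $q_h$ has a nontrivial kernel for only finitely many $h$. For any other $h$, the Fredholm alternative gives (A6b). $\square$

**Theorem 5.3.** *Let $N\in\{2,3\}$ and let $\ell$ be large. In example (P1), every constant of strong regularity satisfies*

$$C_L\ge c\,(8/7)^\ell.$$

*Every constant for which (1.3) holds for all starting points in some neighborhood of $w^*$ satisfies*

$$C_{SQP}\ge c\,m^4(8/7)^\ell.$$

*Proof.* For $0<\varepsilon\le1/2$ put $w=w^*+\varepsilon(0,0,m\zeta,\mathbf 1_{\Gamma_1}\zeta)$. The multiplier is nonnegative and vanishes where $y_c>0$. Since $a[v,m\zeta]=(\gamma\zeta,v)$, the point $w$ solves (2.3) with

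$$\delta_1=\varepsilon(\mathbf 1_{\Gamma_0}\gamma\zeta,\cdot),\qquad\delta_2=-\varepsilon m\mathbf 1_{\Gamma_0}\zeta,\qquad\delta_3=0,\qquad\delta_4=0.$$

We have $\|w-w^*\|_W\ge\varepsilon$ and $\|\delta\|_Z\le C\varepsilon\eta$. Taking $\varepsilon$ small proves the first claim.

For the second claim, start at $w^0=(y^0,0,0,\mu^*)$ with $y^0=\varepsilon(1\pm\zeta)$. Then $\|w^0-w^*\|_W\le C\varepsilon/m$. Since $\zeta\ge1/2$ on a cap of radius $cm$ around $\xi^0$,

$$\int_{\Gamma_1}\zeta(1+\zeta)^2\,ds-\int_{\Gamma_1}\zeta(1-\zeta)^2\,ds=4\int_{\Gamma_1}\zeta^2\,ds\ge cm^2.$$

We can therefore choose the sign so that $\bigl|\int_{\Gamma_1}\zeta(y^0)^2\,ds\bigr|\ge cm^2\varepsilon^2$.

For small $\varepsilon$, estimate (1.3) forces $\mu^1>0$ on $\Gamma_1$. The linearized constraint is then active there:

$$mu^1-\gamma Gu^1+2y^0Gu^1=(y^0)^2\quad\text{on }\Gamma_1.$$

Multiply by $\zeta$ and integrate. By (5.2) and (1.3),

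$$cm^2\varepsilon^2\le C(\eta+\varepsilon)\|u^1\|\le C(\eta+\varepsilon)\,C_{SQP}\,\varepsilon^2/m^2.$$

Now divide by $\varepsilon^2$ and let $\varepsilon\to0$. $\square$

The next theorem limits the region of convergence itself.

**Theorem 5.4.** *Let $N\in\{2,3\}$ and let $\ell$ be large. Example (P2) has a local minimizer $\bar x\ne x^*$, which is the primal part of a solution $\bar w\in W$ of (2.1) and satisfies*

$$\|\bar x-x^*\|_X\le m^{-C}(7/8)^{\ell/6}. \tag{5.3}$$

*Started at $w^0=(\bar x,p^*,\mu^*)$, the SQP method stops after one step with $x^1=\bar x$. Hence the radius of any ball around $w^*$ on which the method converges to $w^*$ is at most the right side of (5.3).*

*Proof.* We regard $J$ and $g$ as functions of $u\in L^2(\Gamma)$, with $y=Gu$. On the feasible set $U=\{u\in L^2(\Gamma):g(u)\le0\}$ we have

$$J(u)=\frac\lambda2\|u\|^2+\int_\Gamma\mu^*|g(u)|\,ds.$$

The control $\tilde u=t\gamma\zeta/m$ has the state $t\zeta$. Hence $g(\tilde u)=-y_c$ and $J(\tilde u)=\frac\lambda2\|\tilde u\|^2\le Cm^{13}t^2$. We shall show that a hyperplane which misses the sublevel set

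$$U_0=\{u\in U:J(u)\le J(\tilde u)\}$$

separates $0$ from $\tilde u$. For $u\in U_0$, Lemma 2.2(iii) and the Sobolev embedding on $\Gamma$ give

$$\|u\|\le Ct/m,\qquad\|y\|_{L^q(\Gamma)}\le C_qt/m\quad(q<\infty),\qquad\|g(u)\|_{L^1(\Gamma_1)}\le Cm^{13}t^2. \tag{5.4}$$

We use repeatedly that $t$ tends to zero faster than any power of $m$.

*Step 1: The state on $E$.* Let $u\in U_0$ and $v=mu-\gamma y$, so that $\|v\|\le Ct/m$. On $\Gamma_1$ we have $v=g(u)+\chi y(t\zeta-y)$. Hence $v\le t^2$ on $\Gamma_1$ and $\|v\|_{L^1(\Gamma_1)}\le Ct^2/m^2$. Split the state as

$$y=y_1+y_2,\qquad y_1=m^{-1}G(\gamma y+\mathbf 1_{\Gamma_0}v),\qquad y_2=m^{-1}G(\mathbf 1_{\Gamma_1}v).$$

The operator $G$ maps $L^4(\Gamma)$ into $W^{1,6}(\Omega)\subset C^{0,1/2}(\overline\Omega)$, and $\operatorname{dist}(E,\Gamma_0)\ge1/4$. Therefore

$$\|y_1\|_{C^{0,1/2}(E)}\le Ct/m^2. \tag{5.5}$$

For $y_2$ we use the positivity of $G$, Lemma 2.2(ii) with $\rho=4/3$, and interpolation between $L^1$ and $L^2$:

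$$y_2\le t^2/m\ \text{ on }\Gamma,\qquad\|y_2\|^2\le Cm^{-2}\|v\|_{L^1(\Gamma_1)}\|v\|\le Ct^3/m^5. \tag{5.6}$$

*Step 2: The separating hyperplane.* On $E$ we have $|\zeta-1|\le Cm^5$. Put $I=\int_E\chi\zeta^3\,ds\ge cm^{12}$, and let $d\pi=I^{-1}\chi\zeta^3\,ds$, which is a probability measure. With $z=y/\zeta$ on $E$, define the bounded linear functional

$$M(u)=\int z\,d\pi.$$

Then $M(0)=0$ and $M(\tilde u)=t$. We claim that $M(u)\ne t/2$ for all $u\in U_0$.

By (5.5), $|y_1/\zeta-y_1(\xi^0)|\le Cmt$ on $E$. Together with (5.6), this bounds the variance of $z$:

$$\operatorname{Var}_\pi z\le\int\bigl(z-y_1(\xi^0)\bigr)^2d\pi\le C\bigl(m^2t^2+m^{-17}t^3\bigr)\le t^2/8.$$

If $M(u)=t/2$, it follows that

$$\int_{\Gamma_1}\zeta\chi\,y(y-t\zeta)\,ds=I\int z(z-t)\,d\pi=I\bigl(\operatorname{Var}_\pi z-t^2/4\bigr)\le-cm^{12}t^2.$$

The left side equals $\int_{\Gamma_1}\zeta\,(g(u)-v)\,ds$. By (5.2), (5.4) and $\eta=t^2$, its modulus is at most $C(m^{13}t^2+t^3/m)$. For large $\ell$ this is a contradiction, which proves the claim.

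*Step 3: The second minimizer.* The operator $G:L^2(\Gamma)\to L^4(\Gamma)$ is compact. So $g$ is weakly sequentially continuous in $L^2(\Gamma)$, and $J$ is weakly sequentially lower semicontinuous. Hence $J$ attains its minimum over the nonempty bounded set $\{u\in U_0:M(u)\ge t/2\}$ at some $\bar u$.

By Step 2, $M(\bar u)>t/2$. Thus $\bar u\ne0$, and $\bar u$ minimizes $J$ over all feasible controls in the open half-space $\{M>t/2\}$. It is a local minimizer even in the sense of $L^2(\Gamma)$.

*Step 4: Multipliers.* Put $\bar y=G\bar u$ and $\bar g_y=-\gamma+\chi(2\bar y-t\zeta)$. By (5.4), $\|\bar g_y\|_{L^q(\Gamma)}\le C_q$ for $q<\infty$. By (5.5) and (5.6), $\bar y\le Ct/m^2$ on $E$. The map $g$ is continuously differentiable in $L^2(\Gamma)$. Its derivative $\bar Bu=mu+\bar g_yGu$ at $\bar u$ is a Fredholm operator, and for large $\ell$,

$$\bar B1=m+\bar g_y\le-1/20. \tag{5.7}$$

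We claim that $\operatorname{range}\bar B+L^2_+(\Gamma)=L^2(\Gamma)$. Otherwise the image of the cone $L^2_+(\Gamma)$ in the finite-dimensional quotient by the range lies in a half-space. Then some nonzero, nonnegative function is orthogonal to the range, which contradicts (5.7).

The claim implies the regularity condition of Zowe and Kurcyusz [17], under which a local minimizer has a Lagrange multiplier. So there is $\bar\mu\in L^2_+(\Gamma)$ with $\bar\mu\,g(\bar u)=0$ and $\lambda\bar u+\bar B^*(\bar\mu-\mu^*)=0$. Testing this equation with $1$ and using (5.7) gives

$$\|\bar g_y(\bar\mu-\mu^*)\|_{L^1(\Gamma)}\le C. \tag{5.8}$$

With $\bar p=-G(\bar g_y(\bar\mu-\mu^*))$, the optimality conditions become

$$\bar u=\min\Bigl\{\frac{\gamma\bar y+y_c-\chi\bar y(\bar y-t\zeta)}m,\ \frac{\bar p+m\mu^*}\lambda\Bigr\},\qquad m\bar\mu=\bar p+m\mu^*-\lambda\bar u. \tag{5.9}$$

*Step 5: The maximum norm.* In this step, "bounded" means bounded by $m^{-C}$, and all spaces are taken over $\Gamma$.

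By Lemma 2.2(ii), $G$ maps $L^3$ to $L^\infty$, and by duality it maps $L^1$ to $L^{3/2}$. So (5.8) and (5.9) show that $\bar p,\bar u,\bar\mu$ are bounded in $L^{3/2}$. By Hölder's inequality, $\bar g_y(\bar\mu-\mu^*)$ is bounded in $L^{4/3}$. Hence $\bar p$, and with it $\bar u$ and $\bar\mu$, are bounded in $L^4$. It follows that first $\bar y$ and then $\bar p$ are bounded in $C^{0,1/2}$. By (5.9), so are $\bar u$ and $\bar\mu$.

In particular, $\bar w=(\bar y,\bar u,\bar p,\bar\mu)$ belongs to $W$ and solves (2.1). Since $\dim\Gamma\le2$, interpolation and (5.4) give

$$\|\bar u\|_{L^\infty}\le C\|\bar u\|^{1/3}\|\bar u\|_{C^{0,1/2}}^{2/3}\le m^{-C}t^{1/3}.$$

Together with Lemma 2.2, this proves (5.3).

*Step 6: The SQP step.* Let $w^0=(\bar x,0,\mu^*)$. By (4.5), $\bar w$ solves (2.2). The Hessian is $\mathcal L_{xx}(w^0)(x,x)=\lambda\|u\|^2$, so the subproblem is strictly convex. Every solution $w^1$ of (2.2) therefore has primal part $\bar x$. By (4.5) again, $w^1$ solves (2.1). $\square$

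In three dimensions the examples have $\gamma\equiv1$, whereas in two dimensions $\gamma$ oscillates. The last result shows that a constant coefficient would not do on the disc. Thus (P1) with $\gamma\equiv1$ is polynomially conditioned for $N=2$, but exponentially ill-conditioned along $m=1/(\ell+1)$ for $N=3$.

**Proposition 5.5.** *Let $N=2$, and consider (P1) with $\gamma\equiv1$, $\sigma_1=y_c(3/4)$ and any $m\in(0,1/2]$. Then $\Theta\le Cm^{-2}$, and one can take $C_L,C_{SQP},1/r\le m^{-C}$.*

*Proof.* Let $\nu\in L^2(S)$, $z=B^*\nu=\nu-m^{-1}G\nu$ and $\Lambda=1/m-1\ge1$. The Fourier coefficients satisfy

$$(j^2-\Lambda^2)\nu_j=(|j|+\Lambda)(|j|+1)z_j.$$

Hence $\|\nu''+\Lambda^2\nu\|_{H^{-2}(\Gamma)}\le C\Lambda\|z\|$.

Cut the circle at the midpoint of $\omega$. On the resulting interval, solve $v''+\Lambda^2v=\nu$ with zero initial values. Variation of constants gives $\|v\|_{H^2}\le C\Lambda\|\nu\|$. Let $\chi_0$ be a fixed smooth function which vanishes near the cut and equals one near $\Gamma\setminus\omega$. Then

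$$\|\nu\|^2=\langle\nu''+\Lambda^2\nu,\chi_0v\rangle\le C\Lambda^2\|z\|\,\|\nu\|,$$

which bounds $\Theta$. Condition (A7) holds as in Lemma 5.2, and $K\le C/m$. Proposition 4.1 and Theorem 4.4 complete the proof. $\square$

## APPENDIX A. PROOF OF LEMMA 3.2

Write (3.2) as $\operatorname{div}(A_0\nabla p)=qp$ with $|q|\le C$. Then $p\in H^2_{\rm loc}(\Omega)$. The distance $\varrho$ to $\Gamma$ is of class $C^{1,1}$ on a collar $\{\varrho\le2t_0\}$. For $0\le t\le t_0$ put $\Omega_t=\{\varrho>t\}$ and $\Gamma_t=\partial\Omega_t$. The outer normal is $n=-\nabla\varrho$.

Let $\gamma_0=A_0n\cdot n$. Choose Lipschitz vector fields $Y$ and $\tilde Y$ on $\overline\Omega$ which equal $A_0n$ and $A_0n/\gamma_0$ on $\{\varrho\le t_0\}$. Define

$$H(t)=\int_{\Gamma_t}\gamma_0p^2+\int_{\Omega_t}p^2=\int_{\Omega_t}\bigl(\operatorname{div}(p^2Y)+p^2\bigr),$$

$$\mathcal E(t)=\int_{\Omega_t}A_0\nabla p\cdot\nabla p,\qquad D(t)=\int_{\Gamma_t}p\,\partial_np\quad(t>0).$$

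By the coarea formula, $H$ and $\mathcal E$ are absolutely continuous on $[0,t_0]$. Green's formula gives $D=\mathcal E+\int_{\Omega_t}qp^2$, so $|D-\mathcal E|\le CH$. For almost every $t$,

$$H'=-2D-\int_{\Gamma_t}(1+\operatorname{div}Y)p^2\ge-2\mathcal E-CH. \tag{A.1}$$

Next consider the Rellich field

$$R=(A_0\nabla p\cdot\nabla p)\,\tilde Y-2(\tilde Y\cdot\nabla p)\,A_0\nabla p.$$

Because $A_0$ is symmetric, the second derivatives of $p$ cancel in $\operatorname{div}R$, apart from the term $-2(\tilde Y\cdot\nabla p)\operatorname{div}(A_0\nabla p)$. Thus $|\operatorname{div}R|\le C(|\nabla p|^2+p^2)$. On $\Gamma_t$ we have $R\cdot n=A_0\nabla p\cdot\nabla p-2(\partial_np)^2/\gamma_0$.

Where $H>0$, the divergence theorem and the Cauchy–Schwarz inequality give

$$-\mathcal E'\ge2\int_{\Gamma_t}\frac{(\partial_np)^2}{\gamma_0}-C(\mathcal E+H)\ge\frac{2D^2}H-C(\mathcal E+H)\ge\frac{2\mathcal E^2}H-C(\mathcal E+H). \tag{A.2}$$

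The last step uses $D^2\ge\mathcal E^2-2\mathcal E|D-\mathcal E|$.

Since the trace of $p$ is nonzero, $H(0)>0$. On the maximal interval starting at $0$ on which $H>0$, put $\mathcal F=\mathcal E/H$. By (A.1) and (A.2),

$$\mathcal F'\le-2\mathcal F^2+C(\mathcal F+1)+\mathcal F(2\mathcal F+C)\le C(\mathcal F+1).$$

Gronwall's lemma gives $\mathcal F\le C(\mathcal F(0)+1)$. Then (A.1) gives

$$H(t)\ge H(0)\exp\bigl(-C(\mathcal F(0)+1)\bigr).$$

In particular $H$ cannot vanish, and this bound holds on all of $[0,t_0]$. Finally, with $\Omega'=\Omega_{t_0/2}$,

$$\int_{t_0/2}^{t_0}H(t)\,dt\le C\|p\|^2_{L^2(\Omega')},\qquad H(0)\ge c\|p\|^2,\qquad\mathcal F(0)\le C\,\frac{\|p\|^2_{H^1(\Omega)}}{\|p\|^2}.$$

The lemma follows. $\square$
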